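# A Short Proof of the Convergence Rates of Penalized Splines for 3D Point Clouds

Claude

*Autonomous unpublished manuscript*

*Abstract:* Penalized splines over tetrahedral partitions recover a noisy signal on an irregular three-dimensional region. Li et al. (2024) gave their $L^2$ and uniform convergence rates for smoothness $r$ and degree $d\ge 6r+3$. We derive these rates from two estimates for one reproducing kernel. The proof uses no spline basis, no Gram matrix and no comparison with the unpenalized estimator, and it removes two penalty terms from the bounds. It needs only a bounded local projector onto the spline space, which we construct for every $d\ge6r+3$. We also make explicit two side conditions that the original argument needs, and show that the rates can fail without them.

## 1. Introduction

Measurements attached to a 3D point cloud, such as activity levels in a brain scan, often fill a region with holes and narrow gaps. A smoother built on a tetrahedral partition avoids mixing observations across those gaps. Extending the bivariate method of Lai and Wang (2013), Li et al. (2024) proposed such a smoother, the trivariate penalized spline over triangulations (TPST). Their main result, Theorem 1, bounds its error in the $L^2$ and supremum norms. Their proof has three main components.

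First, it imports the approximation theorem of Lai (1989) and a stable local basis, for which it cites Lai and Schumaker (2007). Second, it bounds the bias by comparison with the unpenalized fit, whose stability in the supremum norm is quoted from Huang (2003). Third, it bounds the noise through concentration of a Gram matrix, an estimate for the inverse of a banded matrix, a truncation argument and another comparison with the unpenalized fit.

We work instead with the spline $K_{\mathbf p}$ that represents evaluation at $\mathbf p$ in the penalized empirical inner product. Testing $K_{\mathbf p}$ against itself controls the noise and the penalty bias. Testing it against its own tail controls the approximation bias. The design enters only through the numbers of points in small cells. This is the entire statistical argument, and it occupies Sections B.1 and B.2. The outside results it uses are two scalar tail bounds, those of Chernoff and Fuk–Nagaev.

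To turn the tail of a spline into a spline, we need a local projector. A reader who grants the stable local basis construction invoked by Li et al. obtains one immediately (Remark 1). However, the general construction known to us (Davydov, 2001) requires $d\ge8r+1$, which exceeds $6r+3$ when $r\ge2$. We therefore build the projector directly. It also supplies the approximation estimate.

Several of the ideas are old. Deriving exponential decay of a projection from locality goes back to Descloux (1972) and Douglas, Dupont and Wahlbin (1975). The spline versions of von Golitschek and Schumaker (2002) and Huang (2003) are the closest predecessors of our Lemma 4. Belloni et al. (2015) and Chen and Christensen (2015) obtain uniform rates for series estimators from projection bounds, under moment conditions like ours. Huang and Su (2021) give a functional-analytic treatment of $L^2$ rates for penalized splines, and Peng (2026) uses kernel sections to study uniform rates under sub-Gaussian noise. In Section A, the ordering by vertices and rings and the underlying binomial linear system come from the planar theory in degree $3r+2$ (de Boor and Höllig, 1988; Chui, Hong and Jia, 1995; Lai and Schumaker, 2007). The trivariate threshold $6r+3$ is due to Lai (1989).

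Section 2 describes the spline space and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. The projector is constructed in Section A, and all other proofs are in Section B.

## 2. Trivariate splines and their basic properties

### 2.1. Triangulations

Let $\Omega\subset\mathbb R^3$ be a fixed bounded, connected polyhedral domain, possibly with holes. Let $\triangle$ be a triangulation of $\Omega$ into $N$ tetrahedra, with longest edge $h=|\triangle|$. As usual, the domain is not pinched: the tetrahedra containing a given point are connected through faces containing that point. Throughout, $\triangle$ is *$\beta$-quasi-uniform*, meaning that every tetrahedron contains a ball of radius $h/\beta$. In particular, $N\asymp h^{-3}$. Constants $c,C>0$ may depend on $d,r,\beta,\Omega$ and the constants in (A2)–(A4) below, but not on the sample size, the mesh, the regression function or the penalty parameter.

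Two tetrahedra are neighbors if they intersect, and distances between tetrahedra are measured in this graph. Let $\operatorname{star}^k(T)$ consist of the tetrahedra within distance $k$ of $T$. Comparing volumes gives
$$
\#\operatorname{star}^k(T)\le C(k+1)^3. \tag{2.1}
$$
For a vertex or edge $\tau$, let $\operatorname{star}(\tau)$ consist of the tetrahedra containing $\tau$.

### 2.2. Splines on a triangulation

Let $\mathcal P_d$ be the trivariate polynomials of degree at most $d$. Let $\mathcal V$ be the space of piecewise polynomials $u=(u_T)_{T\in\triangle}$, with $u_T\in\mathcal P_d$ and no continuity imposed. The spline space is $\mathcal S=\mathcal S_d^r(\triangle)=\mathcal V\cap\mathcal C^r(\Omega)$, where $r\ge0$. Thus $u\in\mathcal S$ exactly when, for every interior face $F=T\cap T'$, the *jump* $u_T-u_{T'}$ is divisible by $\zeta_F^{r+1}$. Here $\zeta_F=0$ is an affine equation of the plane of $F$.

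Write $|f|_{k,\infty,D}=\max_{|\alpha|=k}\|D^\alpha f\|_{\infty,D}$, omitting the set when it is $\Omega$. Norms on $\mathcal V$ are computed piece by piece. Let $\mathcal D_T$ be the Lagrange interpolation nodes of $T$, whose barycentric coordinates are multiples of $1/d$. Scaling and the equivalence of norms on $\mathcal P_d$ give
$$
|\phi|_{2,\infty,T}\le Ch^{-2}\|\phi\|_{\infty,T},\qquad
\|\phi\|_{\infty,T}\le C\max_{\mathcal D_T}|\phi|,\qquad \phi\in\mathcal P_d. \tag{2.2}
$$
From now on, $d\ge6r+3$.

**Lemma 1.** *There are an integer $L=L(r)\ge1$ and a linear map $Q:\mathcal V\to\mathcal S$ such that $Qs=s$ for $s\in\mathcal S$ and*
$$
\|Qu\|_{\infty,T}\le C\|u\|_{\infty,\operatorname{star}^L(T)},\qquad u\in\mathcal V,\ T\in\triangle. \tag{2.3}
$$

**Remark 1.** Suppose that $\{B_\xi\}$ is the basis attached to a stable local minimal determining set, as in Lai and Schumaker (2007). Then one can take $Qu=\sum_\xi c_\xi(u)B_\xi$, where $c_\xi(u)$ is the B-coefficient of $u$ at $\xi$ in a fixed tetrahedron containing $\xi$. Section A proves Lemma 1 without assuming such a basis.

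**Lemma 2.** *If $m\in\mathcal W^{\ell+1,\infty}(\Omega)$ and $1\le\ell\le d$, there is $s_m\in\mathcal S$ such that*
$$
\|m-s_m\|_\infty\le Ch^{k+1}|m|_{k+1,\infty}\quad(1\le k\le\ell),\qquad
\max_T|s_m|_{2,\infty,T}\le C|m|_{2,\infty}.
$$

## 3. The penalized spline estimator

The observations are
$$
W_i=m(\mathbf p_i)+\sigma(\mathbf p_i)\varepsilon_i,\qquad i=1,\dots,n.
$$
Define
$$
\langle f,g\rangle_n=\frac1n\sum_{i=1}^nf(\mathbf p_i)g(\mathbf p_i),\qquad
\langle f,g\rangle_{\mathcal E}=\sum_{T\in\triangle}\sum_{|\alpha|=2}\frac{2}{\alpha!}\int_TD^\alpha f\,D^\alpha g .
$$
For $\rho_n\ge0$, the TPST estimator $\widehat m$ minimizes
$$
\sum_{i=1}^n\{W_i-s(\mathbf p_i)\}^2+\rho_n\|s\|_{\mathcal E}^2,\qquad s\in\mathcal S.
$$

Put $\lambda=\rho_n/n$ and $\langle f,g\rangle_\lambda=\langle f,g\rangle_n+\lambda\langle f,g\rangle_{\mathcal E}$. By Lemma 3 below, this is an inner product on $\mathcal V$ with probability tending to one. For each $\mathbf p\in\Omega$ there is then a unique $K_{\mathbf p}\in\mathcal S$ with
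$$
\langle K_{\mathbf p},s\rangle_\lambda=s(\mathbf p),\qquad s\in\mathcal S. \tag{3.1}
$$
The normal equations are $\langle\widehat m,s\rangle_\lambda=n^{-1}\sum_iW_is(\mathbf p_i)$ for $s\in\mathcal S$. Taking $s=K_{\mathbf p}$ yields $\widehat m-m=B+Z$, where the bias and the noise are
$$
B(\mathbf p)=\langle K_{\mathbf p},m\rangle_n-m(\mathbf p),\qquad
Z(\mathbf p)=\frac1n\sum_{i=1}^nK_{\mathbf p}(\mathbf p_i)\sigma(\mathbf p_i)\varepsilon_i. \tag{3.2}
$$
The function $Z$ is the TPST fit to the errors, so $Z\in\mathcal S$.

## 4. Theoretical results

### 4.1. Convergence rate

The assumptions are those of Li et al. (2024), with $\ell\le d$ made explicit and continuity of $\sigma$ omitted.

- **(A1)** $m\in\mathcal W^{\ell+1,\infty}(\Omega)$, where $\ell$ is an integer and $1\le\ell\le d$.
- **(A2)** The $\varepsilon_i$ are iid and independent of the design, with mean zero, variance one and $\mathrm E|\varepsilon_i|^{2+\eta}<\infty$ for some $\eta>0$. Also, $0<c_\sigma\le\sigma\le C_\sigma<\infty$.
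- **(A3)** The $\mathbf p_i$ are iid, with a density bounded away from zero and infinity on $\Omega$.
- **(A4)** $N\asymp n^\gamma$ for some $\gamma<1$.

**Lemma 3.** *Under (A3) and (A4), there are events $\mathcal A_n$, determined by the design, such that $P(\mathcal A_n)\to1$ and, on $\mathcal A_n$,*
$$
ch^3\sum_T\|u\|_{\infty,T}^2\le\|u\|_n^2\le Ch^3\sum_T\|u\|_{\infty,T}^2,\qquad u\in\mathcal V. \tag{4.1}
$$

Together with (2.2), this gives
$$
\|u\|_\infty\le Ch^{-3/2}\|u\|_n,\qquad \|u\|_{\mathcal E}\le Ch^{-2}\|u\|_n,\qquad u\in\mathcal V. \tag{4.2}
$$
The next lemma contains the two kernel estimates.

**Lemma 4.** *On $\mathcal A_n$, the following hold for every $\mathbf p\in\Omega$.*

*(i) For every $\lambda\ge0$, $\ \|K_{\mathbf p}\|_n\le\|K_{\mathbf p}\|_\lambda\le Ch^{-3/2}$.*

*(ii) If $\lambda\le h^4$, then $\ n^{-1}\sum_i|K_{\mathbf p}(\mathbf p_i)|\le Ch^{3/2}\|K_{\mathbf p}\|_\lambda\le C$.*

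They bound the two terms in (3.2) as follows.

**Proposition 1.** *Under (A1), on $\mathcal A_n$,*
$$
\|B\|_\infty\le C\left(\lambda h^{-7/2}|m|_{2,\infty}+h^{\ell+1}|m|_{\ell+1,\infty}\right).
$$

**Proposition 2.** *Put $\delta=(nh^3)^{-1}$. Under (A2)–(A4),*
$$
\|Z\|_{L^2(\Omega)}=O_P(\delta^{1/2}),\qquad
\|Z\|_\infty=O_P\left\{(\delta\log n)^{1/2}+n^{1/(2+\eta)}\delta\right\}.
$$

Since $\delta\asymp n^{\gamma-1}$, we have $n^{1/(2+\eta)}\delta=O(\delta^{1/2})$ when $\gamma\le\eta/(2+\eta)$. Adding the bounds in the two propositions therefore proves the main theorem.

**Theorem 1.** *Assume (A1)–(A4), let $d\ge6r+3$, and let $\triangle$ be $\beta$-quasi-uniform. For every sequence $\rho_n\ge0$,*
$$
\|\widehat m-m\|_{L^2(\Omega)}
=O_P\left\{\frac{\rho_n}{nh^{7/2}}|m|_{2,\infty}+h^{\ell+1}|m|_{\ell+1,\infty}+\frac1{\sqrt n\,h^{3/2}}\right\}.
$$
*If $\gamma\le\eta/(2+\eta)$, then*
$$
\|\widehat m-m\|_\infty
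=O_P\left\{\frac{\rho_n}{nh^{7/2}}|m|_{2,\infty}+h^{\ell+1}|m|_{\ell+1,\infty}+\frac{(\log n)^{1/2}}{\sqrt n\,h^{3/2}}\right\}.
$$
*For all other $\gamma<1$, the second bound holds with the additional term $n^{1/(2+\eta)}/(nh^3)$.*

**Remark 2.** These bounds imply those of Li et al. (2024, Theorem 1). Theirs contain the further term $\rho_nn^{-1}h^{\ell+1-11/2}|m|_{\ell+1,\infty}$ in both norms, and also $\rho_n/(nh^4)$ in the supremum norm.

**Remark 3.** Their printed statement mentions neither $\ell\le d$ nor a relation between $\gamma$ and $\eta$, but their proof needs both. Their approximation lemma gives order at most $d+1$. Their Lemma B.4 truncates the errors at a level $n^\alpha$ with $1/(2+\eta)\le\alpha<(1-\gamma)/2$ (printed with $\gamma^{-1}$ in place of $\gamma$), which forces $\gamma<\eta/(2+\eta)$. Section B.4 shows that the printed rates can fail when $\ell>d$, and that the uniform rate can fail for every $\gamma>\eta/(2+\eta)$. If the errors have all moments, every $\gamma<1$ is allowed.

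### 4.2. Asymptotic normality

The same estimates give the limit distribution. Write $\mathbb P=(\mathbf p_1,\dots,\mathbf p_n)$.

**Theorem 2.** *Assume (A1)–(A4), $\gamma>3/(2\ell+5)$ and $\rho_n=o(n^{1/2}/N)$. For every $\mathbf p\in\Omega$,*
$$
\frac{\widehat m(\mathbf p)-m(\mathbf p)}{\sqrt{\operatorname{Var}\{\widehat m(\mathbf p)\mid\mathbb P\}}}\xrightarrow{D}N(0,1).
$$

**Remark 4.** Li et al. state this result for $\gamma>1/(\ell+2)$, which is the undersmoothing threshold for two variables. Example B.1 shows that the conclusion can fail in three variables when $\gamma<3/(2\ell+5)$.

## 5. Conclusions and discussion

The convergence rates of TPST follow from a count of design points and a local projector. Keeping the penalty inside the inner product lets one kernel handle the bias, the noise and the limit distribution. The noise bounds in Proposition 2 do not use the projector, so they hold for every degree. The condition $d\ge6r+3$ enters Theorem 1 only through the bias, and the theorem extends to any lower-degree spline space with $d\ge\ell$ for which Lemma 1 holds.

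## A. Construction of the local projector

We remove the jumps of a piecewise polynomial in finitely many local steps. For a fixed face $F$, write $\zeta=\zeta_F$. Bounds on polynomial coefficients follow, as in (2.2), from scaling and quasi-uniformity. A *form* is a homogeneous polynomial, and $a_+=\max(a,0)$.

### A.1. Splines around an edge

Let $e=\langle\mathbf v_1,\mathbf v_2\rangle$ be an edge, and let $\mathbf y\in\mathbb R^2$ be Cartesian coordinates perpendicular to $e$ that vanish on $e$.

**Lemma A.1.** *Let $0\le j\le2r$ and $\nu=(2j-3r-1)_+$. Let $g$ be a piecewise form of degree $j$ in $\mathbf y$ on $\operatorname{star}(e)$, whose jump across each interior face $F\supset e$ is divisible by $\zeta_F^\nu$. There is another such piecewise form $\widetilde g$ with these properties: $g-\widetilde g$ is $\mathcal C^r$ on $\operatorname{star}(e)$; both pieces of $\widetilde g$ adjacent to each such $F$ are divisible by $\zeta_F^\nu$; and $\|\widetilde g\|_{\infty,\operatorname{star}(e)}\le C\|g\|_{\infty,\operatorname{star}(e)}$.*

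*Proof.* There is nothing to prove if $\nu=0$. Fix $0\le k<\nu$ and put $\mu=j-r-1-k$. Then $1\le\mu\le r$ and $k+2\mu\ge r$.

The $2\mu$ powers $(1+t)^i$ with $0\le i<\mu$ or $r+1\le i<r+1+\mu$ span the polynomials modulo $t^{2\mu}$. Indeed, their coefficient matrix $\binom il$, $0\le l<2\mu$, reduces to a Vandermonde matrix. Expanding $\{(1+t)^{r+1}-1\}/t$ in these powers gives polynomials $R_1,R_2$ of degree less than $\mu$ such that
$$
1+tR_1(t)\equiv(1+t)^{r+1}\{1+tR_2(t)\}\pmod{t^{2\mu+1}}. \tag{A.1}
$$

Let $F=\langle\mathbf v_1,\mathbf v_2,\mathbf v_3\rangle=T\cap T'$, and let $b_1,b_2,b_3,\zeta$ be the barycentric coordinates of $T$. The coordinate of $\mathbf v_3$ in $T'$ is $b_3'=b_3+\kappa\zeta$, where $|\kappa|\le C$. Both $b_3$ and $\zeta$ are linear forms in $\mathbf y$. Substitute $t=\kappa\zeta/b_3$ in the two sides of (A.1) and multiply by $b_3^{j-k}\zeta^k$. This produces forms $\phi,\phi'$ of degree $j$, with bounded coefficients, such that
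$$
b_3^{r+1}\mid\phi,\qquad (b_3')^{r+1}\mid\phi',\qquad
\zeta^{r+1}\mid\phi-\phi',\qquad
\phi\equiv b_3^{j-k}\zeta^k\pmod{\zeta^{k+1}}.
$$
The function equal to $\phi$ on $T$, to $\phi'$ on $T'$ and to zero on the rest of $\operatorname{star}(e)$ is therefore $\mathcal C^r$ on $\operatorname{star}(e)$. Its derivatives through order $r$ vanish on every other face containing $e$.

For $k=0,\dots,\nu-1$ in turn, subtract a multiple of this function from $g$ to remove the term $b_3^{j-k}\zeta^k$ on $T$. The multipliers are bounded by $C\|g\|_{\infty,\operatorname{star}(e)}$. Since $\nu\le r$, the jump across $F$ remains divisible by $\zeta^\nu$, so both adjacent pieces are now divisible by $\zeta^\nu$. The corresponding divisibility at the other faces is unaffected. Repeat for each interior face containing $e$. ∎

The construction never divides by $\kappa$, so nearly coplanar faces need no separate treatment.

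### A.2. Proof of Lemma 1

A polynomial *vanishes to order $k$* on a set if all its derivatives of order less than $k$ vanish there. Say that $u\in\mathcal V$ *matches to order $k$* at a vertex or edge $\tau$ if its jump across every interior face $F\supset\tau$ is a sum of two elements of $\mathcal P_d$, one divisible by $\zeta^{r+1}$ and the other vanishing to order $k$ on $\tau$.

This condition can be tested on monomials. Choose a basis of the four-dimensional space of affine functions that includes $\zeta$ and a basis of those vanishing on $\tau$; barycentric coordinates are an example. Write the jump as a form of degree $d$ in this basis. The condition says that each monomial not divisible by $\zeta^{r+1}$ has at least $k$ factors vanishing on $\tau$.

Let $\mathcal U_j$ consist of the $u$ that match to order $3r+2$ at all vertices and to order $j$ at all edges. Let $\mathcal U_j'$ consist of the $u\in\mathcal U_j$ whose jumps are all divisible by $\zeta^{(j-r)_+}$. These spaces contain $\mathcal S$, and $\mathcal U_{2r+1}'=\mathcal S$. We construct linear maps
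$$
\mathcal V\to\mathcal U_0\to\mathcal U_0'\to\mathcal U_1\to\cdots\to\mathcal U_{2r+1}\to\mathcal U_{2r+1}'=\mathcal S,
$$
each fixing $\mathcal S$ pointwise and satisfying (2.3) with $L=1$. Their composition is the required $Q$, with $L=4r+4$.

In Steps 1 and 3 the map is $u\mapsto u-\sum_\tau w_\tau$, with $w_\tau\in\mathcal V$ supported on $\operatorname{star}(\tau)$. The requirements on $w_\tau$ are linear in $(u,w_\tau)$, and zero meets them when $u\in\mathcal S$. It suffices to exhibit one solution with
$$
\|w_\tau\|_\infty\le C\|u\|_{\infty,\operatorname{star}(\tau)}. \tag{A.2}
$$
Indeed, the solution of least $L^2$ norm then satisfies (A.2) with a larger constant, depends linearly on $u$, and is zero for $u\in\mathcal S$.

**Step 1: vertices, $\mathcal V\to\mathcal U_0$.** We require that $u-w_{\mathbf v}$ match to order $3r+2$ at $\mathbf v$, and that $w_{\mathbf v}$ match to that order at every other vertex. On each $T\ni\mathbf v$, write $u_T$ as a form of degree $d$ in barycentric coordinates. Let $w_{\mathbf v}$ collect the terms in which the coordinate of $\mathbf v$ has exponent at least $d-3r-1$. The remaining terms vanish to order $3r+2$ at $\mathbf v$. The collected terms vanish to order $d-3r-1\ge3r+2$ at the other vertices of $T$, and (A.2) holds.

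**Step 2: faces, $\mathcal U_j\to\mathcal U_j'$.** For each interior face $F=T\cap T'$, fix one side $T$ and expand $u_T-u_{T'}$ in its barycentric coordinates $b_1,b_2,b_3,\zeta$. Subtract from $u_T$ all terms of this expansion whose monomials have the form
$$
b_1^{\alpha_1}b_2^{\alpha_2}b_3^{\alpha_3}\zeta^k,\qquad k\le r<\min_i\alpha_i .
$$
This leaves the jump across any other face $F'$ unchanged modulo $\zeta_{F'}^{r+1}$, and only deletes monomials from the jump across $F$. The result is therefore in $\mathcal U_j$. A remaining monomial with $k\le r$ has $\min_i\alpha_i\le r$. Matching at the three edges of $F$ gives $k+\min_i\alpha_i\ge j$, so $k\ge j-r$. The result thus lies in $\mathcal U_j'$. This map is linear, local and bounded, and it subtracts nothing when $u\in\mathcal S$.

**Step 3: edges, $\mathcal U_j'\to\mathcal U_{j+1}$ for $j\le2r$.** We require that $u-w_e$ match to order $j+1$ at $e$, and that $w_e$ match to order $j+1$ at every other edge and to order $3r+2$ at every vertex.

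Let $t_1,t_2$ be the barycentric coordinates of the orthogonal projection onto the line through $e=\langle\mathbf v_1,\mathbf v_2\rangle$. On $\operatorname{star}(e)$, expand
$$
u=\sum_{|\alpha|\le d}t_1^{\alpha_1}t_2^{\alpha_2}g_\alpha(\mathbf y),
$$
where $g_\alpha$ is a piecewise form of degree $d-|\alpha|$, bounded by $C\|u\|_{\infty,\operatorname{star}(e)}$. On each interior face containing $e$, apply the monomial test in the basis $t_1,t_2,b_3,\zeta$. Matching at $e$ shows that $g_\alpha$ is $\mathcal C^r$ if $|\alpha|>d-j$. Matching at $\mathbf v_1$ and $\mathbf v_2$ shows the same if $|\alpha|=d-j$ and $j+\min(\alpha_1,\alpha_2)<3r+2$. Terms with $|\alpha|<d-j$ vanish to order $j+1$ on $e$. Hence only the indices in
$$
\Lambda=\{\alpha:\ |\alpha|=d-j,\ \ \alpha_1,\alpha_2\ge3r+2-j\}
$$
can prevent $u$ from matching to order $j+1$ at $e$.

Since $u\in\mathcal U_j'$ and $\nu=(2j-3r-1)_+\le(j-r)_+$, Lemma A.1 applies to $g_\alpha$ for $\alpha\in\Lambda$. On each tetrahedron of $\operatorname{star}(e)$, with $b_1,b_2$ its barycentric coordinates for $\mathbf v_1,\mathbf v_2$, set
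$$
w_e=\sum_{\alpha\in\Lambda}b_1^{\alpha_1}b_2^{\alpha_2}\,\widetilde g_\alpha .
$$
This satisfies (A.2). Because $b_i-t_i$ vanishes on $e$, replacing $t_i$ by $b_i$ changes these terms by polynomials vanishing to order $j+1$ on $e$. Also, $g_\alpha-\widetilde g_\alpha$ is $\mathcal C^r$. Thus $u-w_e$ matches to order $j+1$ at $e$.

Since $\alpha_1,\alpha_2\ge r+2$, the function $w_e$ is $\mathcal C^r$ across every face not containing $e$. At an interior face $\langle\mathbf v_1,\mathbf v_2,\mathbf v_3\rangle$, both adjacent pieces of $w_e$ vanish

- at $\mathbf v_1$ and $\mathbf v_2$ to order $(3r+2-j)+j=3r+2$;
- at $\mathbf v_3$ to order $d-j\ge3r+2$;
- on the other two edges to order $(3r+2-j)+\nu\ge j+1$.

These are the remaining requirements. ∎

## B. Proofs of the theoretical results

### B.1. Preliminaries

*Proof of Lemma 2.* Let $\mathcal Im\in\mathcal V$ interpolate $m$ on each $\mathcal D_T$, and put $s_m=Q\mathcal Im$. Fix $T$, and let $\phi$ be the Taylor polynomial of $m$ of degree $k$ at a point of $T$. Each point of $\operatorname{star}^L(T)$ is joined to that point by a polygonal path in $\Omega$ of length at most $(L+1)h$. Integrating $k+1$ times along the path gives $|m-\phi|\le Ch^{k+1}|m|_{k+1,\infty}$ on $\operatorname{star}^L(T)$. Since $s_m-\phi=Q\mathcal I(m-\phi)$, (2.2) and (2.3) give the same bound for $s_m-\phi$ on $T$. This proves the first claim. For the second, take $k=1$, so that $\phi$ is affine, and apply (2.2) to $s_m-\phi$. ∎

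*Proof of Lemma 3.* Divide a reference tetrahedron into finitely many cells of positive volume, so small that every $\phi\in\mathcal P_d$ varies on each cell by at most half its supremum norm on the tetrahedron. This is possible because $\mathcal P_d$ is finite-dimensional. Map the cells affinely into each $T$.

The number of design points in any cell is binomial with mean of order $nh^3$. By Chernoff's bound, all counts lie between half and twice their means, except with probability at most $CN\exp(-cnh^3)\to0$. Let $\mathcal A_n$ be this event, with the null event that a design point lies on a face removed. The upper bound in (4.1) is immediate. For the lower bound, each $T$ has a cell on which $|u|\ge\|u\|_{\infty,T}/2$. ∎

*Proof of Lemma 4.* Write $K=K_{\mathbf p}$. By (3.1) and (4.2),
$$
\|K\|_\lambda^2=K(\mathbf p)\le Ch^{-3/2}\|K\|_\lambda,
$$
which proves (i).

Now let $\lambda\le h^4$. By (4.1) and (4.2), $\|u\|_\lambda^2\asymp h^3\sum_T\|u\|_{\infty,T}^2$ on $\mathcal V$. Hence (2.1) and (2.3) give $\|Qu\|_\lambda\le C\|u\|_\lambda$.

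Fix $T_0\ni\mathbf p$. Let $K_{[a,b)}\in\mathcal V$ equal $K$ on the tetrahedra whose distance from $T_0$ lies in $[a,b)$, and zero on the others. Put $E_k=\|K_{[k,\infty)}\|_\lambda^2$. For $k\ge1$, consider the spline $s=QK_{[k+L,\infty)}$. By (2.3), it vanishes at distances below $k$, equals $QK=K$ at distances at least $k+2L$, and equals $QK_{[k+L,k+3L)}$ in between. Pieces on different tetrahedra are orthogonal, so
$$
0=s(\mathbf p)=\langle K,s\rangle_\lambda
=E_{k+2L}+\big\langle K_{[k,k+2L)},\,QK_{[k+L,k+3L)}\big\rangle_\lambda .
$$
It follows that $E_{k+3L}\le E_{k+2L}\le C(E_k-E_{k+3L})$. Thus $E_{k+3L}\le\frac{C}{1+C}E_k$, and $E_k\le C\theta^kE_0$ for a constant $\theta<1$.

By (2.1) and (4.1), the indicator of the tetrahedra at distance $k$ has empirical norm at most $C\{(k+1)h\}^{3/2}$. The Cauchy–Schwarz inequality on each layer gives
$$
\frac1n\sum_i|K(\mathbf p_i)|\le Ch^{3/2}\sum_{k\ge0}(k+1)^{3/2}E_k^{1/2}\le Ch^{3/2}\|K\|_\lambda .
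$$
Together with (i), this proves (ii). ∎

### B.2. Bias and noise (Propositions 1 and 2)

*Proof of Proposition 1.* Applying (3.1) to $s_m$ gives
$$
B(\mathbf p)=(s_m-m)(\mathbf p)-\lambda\langle K_{\mathbf p},s_m\rangle_{\mathcal E}+\langle K_{\mathbf p},m-s_m\rangle_n .
$$
We bound the absolute values of the three terms using Lemma 2. The first is at most $Ch^{\ell+1}|m|_{\ell+1,\infty}$. By (4.2) and Lemma 4(i), $\|K_{\mathbf p}\|_{\mathcal E}\le Ch^{-7/2}$, so the second is at most $C\lambda h^{-7/2}|m|_{2,\infty}$.

If $\lambda\le h^4$, Lemma 4(ii) bounds the third by $Ch^{\ell+1}|m|_{\ell+1,\infty}$. If $\lambda>h^4$, Lemma 4(i) bounds it by
$$
\|K_{\mathbf p}\|_n\|m-s_m\|_\infty\le Ch^{1/2}|m|_{2,\infty}\le C\lambda h^{-7/2}|m|_{2,\infty}.
$$
In both cases the stated bound follows. ∎

*Proof of Proposition 2.* Condition on a design in $\mathcal A_n$. Write $Z(\mathbf p)=\sum_ia_i\varepsilon_i$, where $a_i=n^{-1}K_{\mathbf p}(\mathbf p_i)\sigma(\mathbf p_i)$. Lemma 4(i) and (4.2) give, uniformly in $\mathbf p$,
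$$
\sum_ia_i^2\le C\delta,\qquad \max_i|a_i|\le C\delta. \tag{B.1}
$$
Integrating the first bound over $\Omega$ gives $\mathrm E(\|Z\|_{L^2(\Omega)}^2\mid\mathbb P)\le C\delta$. Markov's inequality proves the $L^2$ claim.

The Fuk–Nagaev inequality (Fuk and Nagaev, 1971; Nagaev, 1979, Corollary 1.8) states that, for independent centered $X_i$, $q\ge2$ and $t>0$,
$$
P\Big(\Big|\sum_iX_i\Big|\ge t\Big)\le C_qt^{-q}\sum_i\mathrm E|X_i|^q+2\exp\Big(-\frac{c_qt^2}{\sum_i\mathrm EX_i^2}\Big).
$$
Take $q=2+\eta$, so that $\sum_i|a_i|^q\le C\delta^{q-1}$ by (B.1). Since $Z\in\mathcal S$, (2.2) bounds $\|Z\|_\infty$ by a constant times the maximum of $|Z|$ over at most $CN$ nodes. As $N\le Cn\delta\le Cn$, a union bound gives
$$
P(\|Z\|_\infty>Ct\mid\mathbb P)\le Cn(\delta/t)^q+Cn\exp(-ct^2/\delta).
$$
For $t=M\{(\delta\log n)^{1/2}+n^{1/q}\delta\}$, the right side is at most $CM^{-q}+Cn^{1-cM^2}$. Since $M$ is arbitrary and $P(\mathcal A_n)\to1$, the second claim follows. ∎

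This completes the proof of Theorem 1.

### B.3. Proof of Theorem 2

Work on $\mathcal A_n$. Taking $s=1$ in (3.1) gives $n^{-1}\sum_iK_{\mathbf p}(\mathbf p_i)=1$. When $\lambda\le h^4$, Lemma 4 and (4.2) therefore imply
$$
K_{\mathbf p}(\mathbf p)=\|K_{\mathbf p}\|_\lambda^2\asymp\|K_{\mathbf p}\|_n^2\asymp h^{-3}. \tag{B.2}
$$
Here $\lambda=o(n^{-1/2}h^3)=o(h^4)$, so the conditional variance $\sum_ia_i^2$ has exact order $\delta$. By (B.1),
$$
\frac{\sum_i|a_i|^{2+\eta}}{(\sum_ia_i^2)^{1+\eta/2}}\le C\delta^{\eta/2}\to0 .
$$
Lyapunov's theorem gives the normal limit for the standardized noise, conditionally and hence unconditionally. Finally, $\lambda h^{-7/2}=o(\delta^{1/2})$, and $h^{\ell+1}=o(\delta^{1/2})$ because $\gamma>3/(2\ell+5)$. The bias is negligible by Proposition 1. ∎

### B.4. Necessity of the side conditions

In both examples, $\rho_n=0$ and $\sigma=1$.

**Example B.1.** Let $m(x,y,z)=x^{d+1}$ and $0<\gamma<3/(2d+5)$, so that $(\delta\log n)^{1/2}=o(h^{d+1})$. On each tetrahedron, $m-\widehat m$ is a monic polynomial of degree $d+1$ in $x$. Along a line parallel to the $x$-axis, its absolute value is below $(\theta h)^{d+1}$ only within distance $\theta h$ of one of its $d+1$ complex roots. Taking $\theta$ small shows that $|m-\widehat m|\ge ch^{d+1}$ on at least half the volume of $\Omega$. Both rates thus fail for $\ell>d$, where $|m|_{\ell+1,\infty}=0$.

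By Fubini's theorem and dominated convergence, $\widehat m(\mathbf p)-m(\mathbf p)=O_P(\delta^{1/2})$ also cannot hold at every $\mathbf p$. In view of (B.1), the conclusion of Theorem 2 fails for $\ell=d$ and these values of $\gamma$, which include values above $1/(d+2)$.

**Example B.2.** Let $m=0$ and $\eta/(2+\eta)<\gamma<1$. Choose $\kappa$ with $2+\eta<\kappa<2/(1-\gamma)$. Take symmetric errors of variance one with $P(|\varepsilon_i|>t)\asymp t^{-\kappa}$ for large $t$; these satisfy (A2).

Let $I$ index the largest $|\varepsilon_i|$. With probability tending to one, $|\varepsilon_I|\ge n^{1/\kappa}/\log n$. By (B.2), the coefficient of $\varepsilon_I$ in $\widehat m(\mathbf p_I)$ is at least $c\delta$ on $\mathcal A_n$. Conditioning on everything except the sign of $\varepsilon_I$ gives
$$
P\left(\|\widehat m-m\|_\infty\ge c\delta n^{1/\kappa}/\log n\right)\ge\tfrac12-o(1).
$$
Since $1/\kappa>(1-\gamma)/2$, the error is not $O_P\{(\delta\log n)^{1/2}\}$.
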